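\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newcommand{\Ga}{\overline{\Gamma}{}^{*}}
\newcommand{\Cow}{C^{\mathrm{ow}}}
\newcommand{\Crob}{C^{\mathrm{rob}}}
\newcommand{\col}{\mathrm{col}}
\newcommand{\hb}{\bar h}

\begin{document}

\title{Undecidability of Achievable Key Rates in Network Quantum Key Distribution with One Untrusted Relay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In network quantum key distribution, neighboring nodes hold independent secret keys, and two distant users convert them into a key of their own by authenticated public discussion. When the relays occupied by the attacker are known, the optimal asymptotic rate is the minimum cut of the remaining network. We study the case where she occupies one relay whose position is unknown. For every polymatroid, we construct a network that attains the min-cut bound if and only if the polymatroid is a limit of entropy functions. The converse part covers non-linear protocols with private randomness and any finite number of rounds. Combining this equivalence with a theorem of Yashfe, we show that no algorithm decides whether the bound is attained, even for simple graphs with unit link rates. This holds for passive attacks, and also for active attacks when robustness is required. We further give a fixed graph whose capacity is not piecewise linear in the link rates, and on which linear protocols are strictly suboptimal for some rates.
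\end{abstract}

\section{Introduction}
Quantum key distribution supplies information-theoretically secure keys, but only over a limited distance. Distant users, Alice and Bob, therefore rely on a network of relays in which neighbors share keys. A relay handles these keys in classical form, so an attacker, Eve, who occupies it can read and modify everything that passes through it. The basic quantity for such a partially trusted network is its capacity, i.e., the largest rate of an end-to-end key that stays secret whichever relays are occupied, up to a given number.

Hayashi and Cai \cite{HC} approached this problem by secure network coding \cite{CY}. They fix linear operations on the relays, with rank $m_0$ from Alice to Bob. When Eve injects information of rank $m_1$ and observes information of rank $m_2$, they achieve the rate $m_0-m_1-m_2$ with secrecy and robustness, and the rate $m_0-m_2$ with secrecy alone. Other schemes for partially trusted relays appear in \cite{Salvail,Elkouss}. These results give achievable rates. They leave open how to find the best rate of a given network, and whether linear operations suffice for it.

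Several facts suggest a simple answer. When the occupied relays are known, the problem is a case of the private key problem of Csisz\'ar and Narayan \cite{CN04}, and the capacity is the minimum cut of the remaining network; see also \cite{PIN}. When their positions are unknown but only one key symbol is wanted, feasibility is still a matter of connectivity \cite{Mizuki,Ando}. For higher rates, the natural candidate is the \emph{min-cut bound}, which is the smallest minimum cut that Eve can leave behind.

Negative results are known for \emph{directed} networks \emph{without} a public channel. The paper \cite{Cui} showed that the min-cut bound can fail and that the secrecy capacity is NP-hard to determine. The paper \cite{Huang} reduced multiple unicast to secrecy against one wiretapped link. The papers \cite{CG,CG2} encoded entropy functions in networks, and the paper \cite{Li} proved that the solvability of network coding is undecidable; see also \cite{KY}. These reductions use the directions of the links to control what each node can know. A shared key has no direction, and the public channel lets all nodes interact for free. This freedom is known to help in some problems \cite{Kato,Ando}. Hence, those reductions do not apply to network quantum key distribution.

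This paper shows that a single occupied relay of unknown position already makes the problem as hard as the characterization of entropy functions. For each polymatroid $r$ on $N\ge2$ elements, we construct a network whose graph depends only on $N$ and whose link rates are linear in $r$. We prove that its capacity equals the min-cut bound if and only if $r$ lies in the closure $\Ga_N$ of the entropy region. Since membership in $\Ga_N$ is undecidable by a theorem of Yashfe \cite{Yashfe}, so is the achievability of the min-cut bound. To our knowledge, this is the first undecidability result for key agreement from independent link keys with free public discussion. The equivalence also shows that linear protocols do not always attain the capacity. The main step is the converse part. It counts the information that each node reveals in public, and shows that an optimal protocol leaves no room to exploit the missing directions.

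Section \ref{S2} defines the capacities and collects the constraints that every protocol obeys. Section \ref{S3} constructs the network. Section \ref{S4} proves the equivalence under the secrecy condition, and Section \ref{S5} adds robustness. Section \ref{S6} derives the consequences for network quantum key distribution, and Section \ref{S7} concludes. Two auxiliary lemmas are proved in the appendices.

\section{Capacities under node adversary model}\label{S2}
A \emph{network} $G$ is a finite simple undirected graph $(V,E)$ with link rates $c_e\ge0$ and two distinguished nodes, $a$ (Alice) and $b$ (Bob). The other nodes are \emph{relays}. For $U\subset V$, let $E(U)$ be the set of links with at least one end in $U$, and let $\partial U$ be the set of links with exactly one end in $U$. We write $c(T):=\sum_{e\in T}c_e$. A \emph{cut} is a set $U$ with $a\in U$ and $b\notin U$, and $\lambda(G)$ is the minimum of $c(\partial U)$ over all cuts. Logarithms are to base $2$.

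In a \emph{protocol} of block-length $n$, the two ends of each link $e$ share a key $X_e$, which is uniform on an alphabet of size at most $2^{nc_e}$. Each node $v$ also has a finite private random number $L_v$. All these variables are independent. The nodes speak in turn on an authenticated public channel, finitely many times. Each announcement of $v$ is a function of $X_{E(v)}$, $L_v$ and the earlier announcements, and $F$ denotes the whole transcript. Finally, Alice and Bob compute $K,K'\in\{0,1\}^\kappa$, respectively, from their own data and $F$.

When Eve occupies a set $S$ of relays, she observes $F$, $X_{E(S)}$ and $(L_v)_{v\in S}$. In a \emph{passive attack} these relays follow the protocol. In an \emph{active attack} she chooses their announcements according to any strategy. Consider a sequence of protocols with $n\to\infty$, whose rate is $\lim\kappa/n$. It is \emph{correct} if $\Pr\{K\ne K'\}\to0$. It is \emph{secret} if the joint distribution of $K$ and Eve's observation approaches, in variational distance, the one in which $K$ is uniform and independent of her observation. The protocols may not depend on $S$.

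We use three capacities, each defined as a supremum of rates.
\begin{itemize}
\item $C_t(G)$ requires correctness and secrecy under every passive attack with $|S|\le t$. We write $C:=C_1$.
\item $\Crob(G)$ requires correctness and secrecy uniformly over all active attacks with $|S|\le1$. Alice and Bob may not abort, so this notion includes robustness.
\item $\Cow(G)$ is the capacity of one-way network codes with $|S|\le 1$. There is no public channel. The links are oriented acyclically, each link privately carries one symbol from an alphabet of size at most $2^{nc_e}$, and the nodes may randomize. Correctness is required under passive attacks and secrecy under active attacks, as in \cite[Section IV]{HC}.
\end{itemize}
One-time pads convert a one-way code into a protocol, so $\Cow\le C$. Clearly $\Crob\le C$. By a diagonal argument, each supremum is attained by a sequence. The \emph{min-cut bound} is
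\begin{align}
\mu_t(G):=\min_{|S|\le t}\lambda(G-S),\qquad \mu:=\mu_1 .
\end{align}

A \emph{polymatroid} is a monotone submodular real function $h$ on the subsets of a finite set with $h(\emptyset)=0$. We write unions with commas, and put $h(T|T'):=h(T,T')-h(T')$ and $\iota(T;T'):=h(T)-h(T|T')$. We say that $T'$ \emph{determines} $T$ if $h(T|T')=0$, and that they are \emph{independent} if $\iota(T;T')=0$. All Shannon-type inequalities hold for these quantities.

The next lemma contains everything that we use about public discussion.

\begin{lemma}\label{L1}
Consider a correct sequence of protocols with rate $R'$, and put $X_K:=K$. Along a subsequence, the limits $h(T):=\lim\frac1nH(X_T|F)$ exist for all $T\subset E\cup\{K\}$. They form a polymatroid with the following properties.
\begin{itemize}
\item[(H1)] $h(e)\le c_e$ for every link $e$.
\item[(H2)] $h(K|\partial U)=0$ for every cut $U$.
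\item[(H3)] For $Q,T\subset E$, define the deficiency $d_Q(T):=c(T\setminus Q)-h(T|Q)$. Then every partition $V_1,\ldots,V_m$ of $V$ satisfies
\begin{align}
d_Q(E)\le\sum_{j=1}^m d_Q(E(V_j)).
\end{align}
\end{itemize}
If the sequence is secret under the passive attack on $S$, then $h(K|E(S))\ge R'$.
\end{lemma}

Property (H2) goes back to \cite{Maurer,AC}, and (H3) is a form of the inequality for interactive communication in \cite{CN08}. Appendix \ref{ApA} gives a proof. The lemma yields $R'\le c(\partial U\setminus E(S))$ for every cut $U$. Hence
\begin{align}
C_t(G)\le\mu_t(G).\label{cutbound}
\end{align}

\begin{remark}\label{R1}
Routing achieves half of the bound for $t=1$. Give every relay the node capacity $\mu/2$. A separating set of nodes and links then has capacity at least $\mu$, whether it contains at most one relay or at least two. Thus there is a flow of value $\mu$ of which each relay sees at most $\mu/2$. Privacy amplification gives $\mu/2\le C\le\mu$.
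\end{remark}

\section{Network associated with a polymatroid}\label{S3}
Let $N\ge2$ and $[N]:=\{1,\ldots,N\}$. The entropy function of finite random variables $Y_1,\ldots,Y_N$ is the map $A\mapsto H(Y_A)$ on the subsets of $[N]$. The closure $\Ga_N$ of the set of entropy functions is a convex cone of polymatroids \cite{ZY}.

Fix a polymatroid $r$ on $[N]$, and put $\rho:=r([N])$. A \emph{test} is a pair $g=(A,j)$ with $j\in A\subset[N]$ and $|A|\ge2$. For this test, we list the elements of $A$ with $j$ first and the others in increasing order. For $i\in A$, let $k_{gi}:=r(i|A_{<i})$, where $A_{<i}$ is the set of elements listed before $i$. The chain rule and submodularity give
\begin{align}
k_{gj}=r(j),\qquad k_g:=\sum_{i\in A}k_{gi}=r(A),\qquad
\sum_{i\in B}k_{gi}\le r(B)\quad(B\subset A).\label{greedy}
\end{align}

The network $G_r$ has the following relays:
\begin{itemize}
\item a \emph{dealer} $o$, and a \emph{holder} $v_A$ for each non-empty $A\subset[N]$, where $v_i:=v_{\{i\}}$;
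\item for each test $g=(A,j)$, \emph{encryptors} $s_{gi}$ $(i\in A)$, a \emph{forwarder} $f_g$, and a \emph{decryptor} $u_g$;
\item one further relay $z$.
\end{itemize}
Let $P$ be the set of all holders and forwarders. Table \ref{T1} lists the links. Those in its last row are called \emph{bypass links}, and from now on $Q$ denotes the set of them. We put
\begin{align}
k:=\sum_g k_g,\qquad R:=k+\rho|P|.
\end{align}
The graph depends only on $N$. The link rates and $R$ are linear forms in $r$ with integer coefficients.

\begin{table}[htb]
\caption{Links of $G_r$. Here $g=(A,j)$ is a test and $i\in A$.}\label{T1}
\centering
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|l|c|c|}
\hline
Link & Rate & Content in the code of Theorem \ref{Tdirect}\\\hline
$o\,v_B$ \ $(\emptyset\ne B\subset[N])$ & $r(B)$ & $Y_B$\\\hline
$a\,s_{gi}$ & $k_{gi}$ & $M_{gi}$\\
$y_{gi}:=v_i\,s_{gi}$ & $k_{gi}$ & $W_{gi}$\\
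$x_{gi}:=s_{gi}\,f_g$ & $k_{gi}$ & $M_{gi}\oplus W_{gi}$\\\hline
$x'_g:=f_g\,u_g$ & $k_g$ & $M_g\oplus W_g$\\
$y'_g:=v_A\,u_g$ & $k_g$ & $W_g$\\
$u_g\,b$ & $k_g$ & $M_g$\\\hline
$a\,w$ and $w\,b$ \ $(w\in P\cup\{z\})$ & $\rho$ & $M_w$\\\hline
\end{tabular}
\end{table}

The idea is as follows. Alice can send data at rate $R+\rho$, so a key of rate $R$ tolerates leakage of rate $\rho$. The bypass links of a forwarder use up this allowance. The other data crossing the forwarder must therefore be hidden by a pad, which the encryptors and the decryptor obtain from the holders. The holder $v_A$ serves many tests, but receives only $r(A)$ from the dealer. This forces the pads to be correlated in the way that $r$ prescribes.

When $r$ is integer-valued, we also define $\tilde G_r$ by replacing each link of rate $c$ with $c$ paths of length two. Each path has its own middle relay and two links of rate $1$. Thus $\tilde G_r$ is a simple graph with unit rates.

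\begin{lemma}\label{L2}
We have $\mu(G_r)=R$, and $\mu(\tilde G_r)=R$ for integer-valued $r$.
\end{lemma}
\begin{proof}
The cut $\{a\}$ shows that $\lambda(G_r-z)\le R$. The bypass links and the paths $a\,s_{gi}\,f_g\,u_g\,b$ carry a flow of value $R+\rho$. The removal of a relay other than a forwarder destroys at most $\rho$ of it. When $f_g$ is removed, we lose its bypass, and we send the amount $k_{gi}$ along $a\,s_{gi}\,v_i\,o\,v_A\,u_g\,b$ for each $i\in A$. This is feasible by \eqref{greedy}. Hence $\mu(G_r)=R$.

Every link of $G_r$ has exactly one end in $P\cup\{z\}$. In $\tilde G_r$, the removal of a middle relay is no worse than the removal of that end, so $\mu(\tilde G_r)=R$.
\end{proof}

\section{Asymptotic rate with secrecy}\label{S4}
In this section and the next, $G$ denotes $G_r$ or, for integer-valued $r$, either of $G_r$ and $\tilde G_r$.

\begin{theorem}[Direct part]\label{Tdirect}
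If $r\in\Ga_N$, then $\Cow(G)=C(G)=\mu(G)$.
\end{theorem}

\begin{theorem}[Converse part]\label{Tconv}
There is a constant $\gamma_N>0$, computable from $N$, such that every polymatroid $r$ on $[N]$ satisfies
\begin{align}
\min_{r'\in\Ga_N}\ \max_{A\subset[N]}|r(A)-r'(A)|\le\gamma_N\bigl(\mu(G)-C(G)\bigr).\label{quant}
\end{align}
In particular, $C(G)=\mu(G)$ implies $r\in\Ga_N$.
\end{theorem}

The direct part needs two tools. For random variables $M$ and $Z$, define $\col(M|Z):=\sum_{z}P_Z(z)\sum_mP_{M|Z}(m|z)^2$, and write $\col(M)$ when $Z$ is constant.

\begin{proposition}[Leftover hashing \cite{BBCM,HILL,Renner}]\label{Phash}
Let $M,Z,D$ be finite random variables, where $D$ takes at most $2^d$ values. Let $\Phi$ be a universal$_2$ hash function to $\kappa$ bits, independent of them. Then $(\Phi(M),\Phi,Z,D)$ is within variational distance $\sqrt{2^{\kappa+d}\col(M|Z)}$ of the distribution in which $\Phi(M)$ is replaced by an independent uniform string.
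\end{proposition}
This is the collision-entropy form in \cite{Renner}, where the reference distribution for $(Z,D)$ is the product of $P_Z$ and the uniform distribution.

\begin{lemma}\label{L3}
Let $r\in\Ga_N$ and $\epsilon>0$. For infinitely many $n$, there are random variables $Y_1,\ldots,Y_N$ and functions $W_{gi}=\phi_{gi}(Y_i)$ of length $\ell_{gi}:=\lfloor nk_{gi}\rfloor$ bits with the following properties. Each $Y_A$ takes at most $2^{\lfloor nr(A)\rfloor}$ values. For each test $g$, the string $W_g:=(W_{gi})_i$ of length $\ell_g:=\sum_i\ell_{gi}$ satisfies $\col(W_g)\le2^{-\ell_g+n\epsilon+N}$.
\end{lemma}
The proof uses types and random binning, and is given in Appendix \ref{ApB}.

\begin{proof}[Proof of Theorem \ref{Tdirect}]
We may assume that $R>0$, and we fix $0<\epsilon<R/2$. The dealer generates the variables of Lemma \ref{L3}. Alice generates a uniform string $M$. It consists of a part $M_{gi}$ of $\ell_{gi}$ bits for each encryptor and a part $M_w$ of $\lfloor n\rho\rfloor$ bits for each $w\in P\cup\{z\}$. Its length is $\ell=n(R+\rho)-O(1)$. We write $M_g:=(M_{gi})_i$.

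Each link carries the content in Table \ref{T1}, from its first node to its second. This orientation is acyclic, and every node can compute its outputs from its inputs and its own random number. In $\tilde G_r$, the content is divided into pieces of $n$ bits, which the middle relays pass on. Bob recovers $M$ without error.

Let $Z_w$ consist of the inputs and the random number of a relay $w$. By acyclicity, $Z_w$ does not depend on what $w$ sends, so it is the same under every active attack on $w$. We claim that
\begin{align}
\col(M|Z_w)\le2^{-\ell+n\rho+n\epsilon+N}.\label{col}
\end{align}
A forwarder $w=f_g$ sees $M_w$ and $M_g\oplus W_g$. Given these, $M_g$ is distributed as a translate of $W_g$ and the unseen parts of $M$ are uniform, so \eqref{col} follows from Lemma \ref{L3}. Any other relay of $G_r$ sees at most $n\rho$ bits of $M$, together with variables independent of $M$. A middle relay sees $n\le n\rho$ bits in total, which gives $\col(M|Z_w)\le2^{-\ell+n}$ because $M$ is uniform. This proves \eqref{col}.

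Put $\kappa:=\lfloor n(R-2\epsilon)\rfloor$. By Proposition \ref{Phash}, the sum over all relays of the distances from the ideal distribution tends to zero on average over $\Phi$. We fix a function $\Phi$ that does as well as this average, and let the key be $\Phi(M)$. Hence $\Cow(G)\ge R-2\epsilon$. Lemma \ref{L2} and \eqref{cutbound} complete the proof.
\end{proof}

The converse part rests on the following lemma, which recovers $r$ from the link keys of an optimal protocol. Let $\eta_A$ be the set of links that join the holder $v_A$ to encryptors or decryptors, and let $\eta_i:=\eta_{\{i\}}$.

\begin{lemma}\label{L4}
Let $h$ be a polymatroid on $E\cup\{K\}$ that satisfies (H1)--(H3) for $G_r$. Assume that
\begin{align}
h(K|E(w))\ge R\qquad\text{for all }w\in P\cup\{z\}.\label{sec}
\end{align}
Then $h\bigl(\bigcup_{i\in A}\eta_i\,\big|\,Q\bigr)=r(A)$ for every $A\subset[N]$.
\end{lemma}

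\begin{proof}
We repeatedly use two elementary facts. If $h(T|T')=c(T)$, then (H1) gives the same equality for every subset of $T$. If each of $T$ and $T'$ determines $T''$, then $h(T'')\le\iota(T;T')$.

\medskip\noindent\textbf{Step (1): The relay $z$.}
Put $\zeta:=\{az,zb\}$, $\alpha:=E(a)\setminus\zeta$ and $\beta:=E(b)\setminus\zeta$. Then $c(\alpha)=c(\beta)=R$. By \eqref{sec} for $z$ and (H2) for the cut $\{a\}$,
\[
R\le h(K|\zeta)\le h(K,\alpha|\zeta)=h(\alpha|\zeta)\le R .
\]
The cut $V\setminus\{b\}$ gives the same for $\beta$. Hence
\begin{align}
h(\alpha|\zeta)=h(\beta|\zeta)=R,\qquad h(\alpha|K,\zeta)=h(\beta|K,\zeta)=0.\label{e1}
\end{align}
For $w\in P$, we have $R\le h(K|E(w))\le h(E(a)\setminus\{aw\})\le h(az)+R-\rho$. Thus $h(az)=\rho$, and likewise $h(zb)=\rho$. Together with \eqref{e1}, this gives $d_\emptyset(E(a))=d_\emptyset(E(b))=0$.

Apply (H3), without conditioning, to the partition into $\{a\}$, $\{b\}$, $\{z\}$ and the remaining nodes. It gives $d_\emptyset(E)\le d_\emptyset(\zeta)+d_\emptyset(E\setminus\zeta)$, which says that $\zeta$ is independent of $E\setminus\zeta$. By \eqref{e1} and (H2), the sets $\alpha$ and $\beta$ determine each other given $\zeta$. By this independence, they also determine each other without $\zeta$.

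\medskip\noindent\textbf{Step (2): Removal of the bypass links.}
Let $w\in P$. Since $R\le h(K|E(w))\le h(\alpha|E(w))+\rho$, we have $\iota(\alpha;E(w))\le\rho$. The links $aw$ and $wb$ belong to $E(w)$ and are determined by $\alpha$, so $h(aw,wb)\le\rho$. Also, $h(aw)=h(wb)=\rho$ by \eqref{e1}. Hence $aw$ and $wb$ determine each other. Moreover, $aw$ accounts for all of $\iota(\alpha;E(w))$, so $\alpha$ and $E(w)$ are independent given $aw$.

Put $E_0:=E\setminus Q$, $E_0(U):=E(U)\setminus Q$, $\alpha_0:=\alpha\setminus Q$, $\beta_0:=\beta\setminus Q$, and $\hb:=h(\,\cdot\,|Q)$. Note that $c(\alpha_0)=c(\beta_0)=k$. By the previous paragraph and the independence of $\zeta$, every $T\subset E_0$ satisfies
\[
\hb(T)=h(T|\alpha\cap Q)=h(T|\beta\cap Q).
\]
We thus obtain
\begin{align}
&\hb(\alpha_0)=\hb(\beta_0)=k,\qquad \hb(\beta_0|\alpha_0)=0,\label{e2}\\
&\hb(\alpha_0|E_0(w))=k\quad\text{for }w\in P,\label{e3}\\
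&\hb(\alpha_0|\partial U\setminus Q)=0\quad\text{for every cut }U.\label{e4}
\end{align}
Here \eqref{e3} follows from the independence of $\alpha$ and $E(w)$ given $aw$ by the chain rule. Equation \eqref{e4} follows from (H2) and \eqref{e1}. In the rest of the proof, ``determines'' and ``independent'' refer to $\hb$.

\medskip\noindent\textbf{Step (3): Tight cuts.}
Suppose that $\partial U\setminus Q$ is the disjoint union of $T$ and $T'$, where $c(T)=k$ and $T'\subset E_0(w)$ for some $w\in P$. By \eqref{e3} and \eqref{e4},
\[
k=\hb(\alpha_0|T')\le\hb(\alpha_0,T|T')=\hb(T|T')\le k .
\]
Hence $\hb(T|T')=c(T)$, and $(\alpha_0,T')$ determines $T$.

Fix a test $g=(A,j)$, and put $x_g:=\{x_{gi}\}_{i\in A}$ and $y_g:=\{y_{gi}\}_{i\in A}$. We apply this observation to three kinds of cuts.
\begin{itemize}
\item[(a)] Take $U=\{a,s_{gi}\}$, once with $T'=\{x_{gi}\}$ and once with $T'=\{y_{gi}\}$. Then $\hb(x_{gi},y_{gi})=2k_{gi}$, and $x_{gi}$ and $y_{gi}$ determine each other given $\alpha_0$.
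\item[(b)] Take $U=V\setminus\{b,u_g\}$, once with $T'=\{x'_g\}$ and once with $T'=\{y'_g\}$. Then $\hb(x'_g,y'_g)=2k_g$, and $x'_g$ and $y'_g$ determine each other given $\alpha_0$.
\item[(c)] Take $U=\{a\}\cup\{s_{gi}\}_{i\in A}$ with $T'=x_g$. Then $\hb(y_g)=k_g$.
\end{itemize}

\medskip\noindent\textbf{Step (4): Counting the deficiencies.}
Let $O$ consist of the dealer and the holders, and put $\omega:=E_0(O)$. The deficiency $d_Q(E(v))$ is zero for $v=a,b,z$. By (a) and (b),
\begin{align}
d_Q(E(s_{gi}))\le k_{gi},\qquad d_Q(E(u_g))\le k_g,\qquad d_Q(E(f_g))\le2k_g-\hb(x'_g)=k_g.\label{e5}
\end{align}
Therefore $\sigma:=\sum_{v\notin O}d_Q(E(v))\le3k$.

The set $E_0\setminus\omega$ consists of $\alpha_0$, $\beta_0$ and all links $x_{gi}$ and $x'_g$, so its total rate is $4k$. By \eqref{e2}, (a) and (b), it is determined by $(\alpha_0,\omega)$. Apply (H3) to the partition into $O$ and singletons. We get
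\[
d_Q(\omega)+3k\le d_Q(\omega)+4k-\hb(\alpha_0|\omega)=d_Q(E)\le d_Q(\omega)+\sigma\le d_Q(\omega)+3k .
\]
Equality holds throughout. Hence $\alpha_0$ is independent of $\omega$, all bounds in \eqref{e5} are equalities, and
\begin{align}
d_Q(E)=d_Q(\omega)+\sigma.\label{e6}
\end{align}
Equality for $f_g$ means that $x'_g$ determines $x_g$. Thus, given $\alpha_0$, the link $y'_g$ determines $x'_g$, then $x_g$, and then $y_g$. Since $y_g$ and $y'_g$ lie in $\omega$, which is independent of $\alpha_0$, the conditioning on $\alpha_0$ can be dropped. By (c) and $\hb(y'_g)\le k_g$, we conclude that
\begin{align}
y_g\text{ and }y'_g\text{ determine each other.}\label{e7}
\end{align}

\medskip\noindent\textbf{Step (5): The pads of one holder.}
Fix a non-empty $A\subset[N]$, and put $\omega_1:=E_0(v_A)$ and $\omega_2:=E_0(O\setminus\{v_A\})$. Their union is $\omega$, and their only common link is $o\,v_A$. Apply (H3) to the partition into $O\setminus\{v_A\}$ and singletons, and subtract \eqref{e6}. The result is $d_Q(\omega)\le d_Q(\omega_1)+d_Q(\omega_2)$, i.e.,
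\[
\hb(\omega_1)+\hb(\omega_2)-\hb(\omega)\le r(A).
\]
In \eqref{e7}, the links $y_g$ end at holders of singletons, while $y'_g$ ends at the holder of a larger set. So every link of $\eta_A$ is determined by links of holders other than $v_A$. Hence $\omega_2$ determines $\eta_A$. Since $\eta_A\subset\omega_1$, we obtain
\begin{align}
\hb(\eta_A)\le r(A).\label{e8}
\end{align}

Now let $g=(A,j)$ be a test. By (c) and \eqref{greedy}, $\hb(y_{gj})=r(j)$. As $y_{gj}\in\eta_j$, inequality \eqref{e8} shows that $\hb(\eta_j)=r(j)$ and that $y_{gj}$ determines $\eta_j$. This settles the singletons. For $|A|\ge2$, it follows from \eqref{e7} that $\eta_A$ determines $\eta_j$ for every $j\in A$. Since $y_g\subset\bigcup_{i\in A}\eta_i$,
\[
r(A)=\hb(y_g)\le\hb\Bigl(\bigcup_{i\in A}\eta_i\Bigr)\le\hb(\eta_A)\le r(A).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{Tconv}]
Put $\delta:=R-C(G)\ge0$, and take a sequence of protocols that attains $C(G)$. If $G=\tilde G_r$, we first convert it into a sequence on $G_r$. For each link of $G_r$, the end outside $P\cup\{z\}$ simulates the middle relays, generating privately the keys that it would share with them. The observation of each $w\in P\cup\{z\}$ is unchanged.

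Lemma \ref{L1} gives a polymatroid $h$ that satisfies (H1)--(H3) and $h(K|E(w))\ge R-\delta$ for all $w\in P\cup\{z\}$. Define
\begin{align}
r_h(A):=h\Bigl(\bigcup_{i\in A}\eta_i\,\Big|\,Q\Bigr)=\lim\frac1nH\bigl((X_{\eta_i})_{i\in A}\,\big|\,F,X_Q\bigr).\label{rh}
\end{align}
A conditional entropy function is an average of entropy functions. Since $\Ga_N$ is a closed convex cone, $r_h\in\Ga_N$.

Consider all triples $(r,h,\delta)$ of two polymatroids and a number $\delta\ge0$ that satisfy (H1)--(H3) and $h(K|E(w))\ge R-\delta$ for $w\in P\cup\{z\}$. These conditions are finitely many homogeneous linear inequalities, whose integer coefficients depend only on $N$. So the triples form a cone with finitely many rational generators, which can be computed from $N$. By Lemma \ref{L4}, the linear forms $r_h(A)-r(A)$ vanish on the generators with $\delta=0$. Let $\gamma_N>0$ bound $|r_h(A)-r(A)|/\delta$ over all $A$ and all other generators. Then $|r_h(A)-r(A)|\le\gamma_N\delta$ on the whole cone, which proves \eqref{quant}.
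\end{proof}

\begin{remark}
Two ingredients of the construction come from directed networks. Chan and Grant \cite{CG} attached a sub-network to each subset of $[N]$ in order to encode an entropy function. The use of a wiretapped path to force the delivery of a pad appears in \cite{CG2,Huang}. In a directed network, a node that has no randomness knows only what its incoming links carry, so a bound like \eqref{e8} is immediate. In our model, a holder could obtain pads through its links to Alice, Bob, the encryptors or the decryptors, or could create them interactively. Steps (2), (4) and (5) exclude these possibilities. The bypass links also remove any need to declare some relays trusted.
\end{remark}

\section{Asymptotic rate with secrecy and robustness}\label{S5}
The code of Theorem \ref{Tdirect} is secret under active attacks, but the occupied relay can make Bob's key wrong. With the public channel, this can be prevented at no loss in rate. We use dispute control, a standard technique in multi-party computation \cite{BH}.

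\begin{theorem}\label{Trob}
If $r\in\Ga_N$, then $\Crob(G)=\mu(G)$.
\end{theorem}

\begin{proof}
We keep the notation of the proof of Theorem \ref{Tdirect}. Fix $J\ge3$. The protocol has $J$ runs, each with fresh random numbers and $\lfloor nc_e\rfloor$ fresh key bits on each link $e$.

In one run, the contents in Table \ref{T1} are announced under one-time pads, and Bob obtains a string $M'$. Alice then announces a random universal$_2$ hash function with $\lceil\sqrt n\rceil$ output bits, together with its value on $M$. Bob announces whether $M'$ has the same value. If it does, Alice announces a fresh random $\Phi$, and the outputs of the run are $\Phi(M)$ and $\Phi(M')$. A run with $M'\ne M$ is accepted with probability at most $2^{-\sqrt n}$.

Otherwise the run is discarded, and all nodes publish their keys and random numbers for this run. Since an honest execution never errs, one of the following cases occurs.
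\begin{itemize}
\item The announcements of some relay are inconsistent with its published data. Then this relay is occupied.
\item The two ends of some link publish different keys. Then one of these ends is occupied. In all later runs, the key of this link is defined to be zero, so the link cannot be disputed again.
\end{itemize}
Two distinct links have at most one common node. Hence the occupied relay $w$ is publicly identified after at most two discarded runs. In each remaining run, Alice sends $\kappa$ fresh bits along a maximum flow of $G-w$, under one-time pads. This is possible for large $n$ because $\lambda(G-w)\ge R$. The final key consists of the first $J-2$ outputs, and it is correct with probability at least $1-J2^{-\sqrt n}$.

It remains to check secrecy. The runs after the identification are perfectly secret. Consider an earlier run, conditioned on its past. A link whose key was set to zero is incident to $w$. The ciphertexts on the links not incident to $w$ are uniform and independent of $(M,Z_w)$. Thus, apart from the hash value and Bob's reply, Eve's observation before the choice of $\Phi$ can be generated from $Z_w$ and independent randomness. These two items have $\lceil\sqrt n\rceil+1$ bits.

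By \eqref{col} and Proposition \ref{Phash}, replacing the output of an accepted run by an independent uniform string changes its joint distribution with Eve's observation by at most $2^{-(n\epsilon-\sqrt n)/2+O(1)}$. This bound holds for every strategy. Later runs depend on this run only through Eve's observation, so the errors add over the $J$ runs. Hence $\Crob(G)\ge(1-2/J)(R-2\epsilon)$, and the theorem follows.
\end{proof}

Theorems \ref{Tdirect}--\ref{Trob} combine into the following statement.

\begin{corollary}\label{Cor}
For a polymatroid $r$ on $[N]$, the conditions $r\in\Ga_N$, $C(G)=\mu(G)$, $\Cow(G)=\mu(G)$ and $\Crob(G)=\mu(G)$ are equivalent.
\end{corollary}

\section{Consequences for network quantum key distribution}\label{S6}
We now transfer known properties of the entropy region to the capacity.

\begin{proposition}[{\cite[Theorem 1]{Yashfe}}]\label{PY}
No algorithm decides, given $N$ and an integer-valued function on the subsets of $[N]$, whether this function belongs to $\Ga_N$.
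\end{proposition}

\begin{theorem}\label{Tund}
Fix $t\ge1$. No algorithm decides, given a simple graph $G$ with unit link rates and two terminals, whether $C_t(G)=\mu_t(G)$. For one occupied relay, the same holds for the equalities $\Crob(G)=\mu(G)$ and $\Cow(G)=\mu(G)$.
\end{theorem}

\begin{proof}
One can check whether an integer-valued function is a polymatroid, and the case $N=1$ is trivial. So Proposition \ref{PY} remains true for polymatroids $r$ with $N\ge2$. The graph $\tilde G_r$ is computable from $r$, and Corollary \ref{Cor} proves all the claims for $t=1$.

For $t\ge2$, we obtain $G'$ from $\tilde G_r$ by adding relays $q_1,\ldots,q_{t-1}$. Each $q_j$ is joined to Alice by $R+t$ new paths of length two, and likewise to Bob. If Eve leaves some $q_j$ unoccupied, its branch retains a flow of value $R$. Otherwise she occupies at most one relay of $\tilde G_r$. Hence $\mu_t(G')=R$.

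Suppose that $C(\tilde G_r)=R$. Alice sends $n(R+t)$ random bits through each new branch. If $q_j$ is not occupied, Eve sees at most $nt$ bits of its branch, so hashing gives a secret key of any rate below $R$. Alice and Bob add these $t-1$ keys to an independent key generated on $\tilde G_r$. At least one summand is secret, so $C_t(G')=R$.

Conversely, suppose that $C_t(G')=R$. Let Alice and Bob simulate the new middle relays adjacent to them. Let Alice generate and publish the keys and random numbers of all $q_j$, and make their announcements. This is a protocol on $\tilde G_r$ in which a relay $w$ observes exactly what $\{w,q_1,\ldots,q_{t-1}\}$ observed in $G'$. Hence $C(\tilde G_r)=R$.
\end{proof}

The number $\mu_t(G)$ is a computable integer. Thus it is undecidable whether a given integer rate is achievable. In particular, no algorithm converts a network into a linear or semidefinite program with rational data whose value is the capacity, because such a value can be compared with an integer by quantifier elimination over the reals.

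Difficulties remain even on one fixed graph. We call a protocol \emph{linear} if the link keys and private random numbers are uniform vectors over a finite field and all announcements are linear over that field. The field may depend on $n$, and the maps that produce $K$ and $K'$ are arbitrary. Recall Ingleton's inequality for a polymatroid $r$ on $[4]$:
\begin{align}
r(1)+r(2)+r(3,4)+r(1,2,3)+r(1,2,4)\le r(1,2)+r(1,3)+r(1,4)+r(2,3)+r(2,4).\label{ing}
\end{align}

\begin{proposition}[\cite{Matus,HRSV}]\label{P4}
The cone $\Ga_4$ is not polyhedral. Inequality \eqref{ing} holds when $r(A)$ is the dimension of the sum of the subspaces indexed by $A$, for any four subspaces of a vector space. It fails for some entropy function.
\end{proposition}

\begin{theorem}\label{Tlin}
There is a fixed graph with $149$ relays that has the following properties against one occupied relay.
\begin{itemize}
\item[(i)] The capacity $C$ is not a piecewise linear function of the link rates with finitely many pieces.
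\item[(ii)] For some non-negative integer link rates, $C=\mu$, but the supremum of the rates achieved by linear protocols is strictly smaller than $\mu$.
\end{itemize}
\end{theorem}

\begin{proof}
Take the graph of $G_r$ for $N=4$. It has one dealer, $15$ holders, $76$ encryptors, $28$ forwarders, $28$ decryptors and the relay $z$.

(i) If $C$ were piecewise linear, the polymatroids $r$ with $C(G_r)=R$ would form a finite union of polyhedra. By Corollary \ref{Cor}, this set is the closed convex cone $\Ga_4$. It would then be polyhedral, contrary to Proposition \ref{P4}.

(ii) For each non-empty $B\subset[4]$, the indicator of $A\cap B\ne\emptyset$ is an entropy function of $A$. These $15$ functions are linearly independent, so $\Ga_4$ has full dimension and its rational points are dense in it. Hence some integer-valued $r\in\Ga_4$ violates \eqref{ing}. For this $r$, we have $C(G_r)=R$.

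Suppose that linear protocols achieved rates arbitrarily close to $R$. A diagonal argument then gives a sequence of linear protocols with rate $R$. By Lemma \ref{L4}, the function $r_h$ in \eqref{rh} equals $r$. For a linear protocol, each $X_{\eta_i}$ is described by a space of linear forms. Up to a positive factor, the conditional entropy in \eqref{rh} is the dimension of the sum of these spaces modulo the forms that describe $(F,X_Q)$. It therefore satisfies \eqref{ing}, and so does the limit $r_h$. This is a contradiction.
\end{proof}

\begin{remark}
Theorem \ref{Tund} concerns the exact comparison of the capacity with a given rate. We do not prove that the capacity cannot be approximated to a prescribed accuracy, and Remark \ref{R1} determines it within a factor of two. By Theorems \ref{Tdirect} and \ref{Tconv}, however, an algorithm with arbitrary accuracy would also approximate the entropy region. Given an integer-valued polymatroid and a rational $\epsilon>0$, it would distinguish membership in $\Ga_N$ from distance at least $\epsilon$ to $\Ga_N$.
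\end{remark}

\section{Conclusion}\label{S7}
We have studied the optimal key rate of a relay network with ideal link keys and free authenticated public discussion. This rate is a minimum cut when the occupied relay is known. When its position is unknown, the link rates at which the min-cut bound is attained contain the closed entropy region as a slice. As a result, achievability is undecidable, and linear protocols such as those based on the linear networks of \cite{HC} are not optimal on every network. The undecidability holds with and without robustness.

Our networks have nodes of large degree and are not planar in general. It remains open whether the problem is decidable for planar networks or for bounded degree, which would be closer to short-distance links on the ground. It is also open whether the capacity can be approximated to arbitrary accuracy.

\appendices

\section{Proof of Lemma \ref{L1}}\label{ApA}
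The normalized entropies are bounded, so they converge along a subsequence. The limit is a polymatroid, and (H1) is clear. Secrecy and the uniform continuity of conditional entropy give $H(K|F,X_{E(S)})\ge\kappa-o(n)$, which is the last claim.

Write $F=(F_1,F_2,\ldots)$. Fix the values of an initial segment of $F$. The event that these values occur is an intersection of conditions, one for each announcement, and each condition involves only the data of its speaker. Hence the indicator of this event has the form
\begin{align}
\prod_{v\in V}\chi_v(X_{E(v)},L_v).\label{rect}
\end{align}

Let $U$ be a cut. Given $X_{\partial U}$, the data of the nodes in $U$ are independent of the data of the other nodes. By \eqref{rect}, they remain independent when $F$ is also given. Thus $I(K;K'|X_{\partial U},F)=0$, and Fano's inequality gives $H(K|X_{\partial U},F)\le H(K|K')=o(n)$. This proves (H2).

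For (H3), put $T_j:=E(V_j)\setminus Q$. Suppose that $F_\tau$ is announced by $v\in V_j$. By \eqref{rect}, the conditional distribution of $L_v$ given $(X_E,F_{<\tau})$ depends only on $(X_{E(v)},F_{<\tau})$. The same is then true of $F_\tau$. Since $E(v)\subset T_j\cup Q$,
\[
I(X_{E\setminus Q};F_\tau|F_{<\tau},X_Q)=I(X_{T_j};F_\tau|F_{<\tau},X_Q).
\]
Summing over $\tau$ and using the chain rule for each $j$, we obtain
\begin{align}
I(X_{E\setminus Q};F|X_Q)\le\sum_jI(X_{T_j};F|X_Q).\label{db}
\end{align}
The link keys are independent. So, for $T\subset E\setminus Q$,
\[
nc(T)-H(X_T|F,X_Q)=\sum_{e\in T}\bigl(nc_e-H(X_e)\bigr)+I(X_T;F|X_Q).
\]
The terms $nc_e-H(X_e)$ are non-negative, and the sets $T_j$ cover $E\setminus Q$. Combining this with \eqref{db}, dividing by $n$ and taking the limit, we get (H3). \hfill$\square$

\section{Proof of Lemma \ref{L3}}\label{ApB}
For small $\theta>0$, the function $(1-\theta)r$ lies in $\Ga_N$. We approximate it by the entropy function $r'$ of a distribution with rational probabilities. The variables with $r(i)=0$ may be taken to be constant, since they do not affect $r$. With a small $\theta$ and a close approximation, we have $r'(A)\ge r(A)-\epsilon/2$ for all $A$. We also have $r'(A)<r(A)$ when $r(A)>0$, and $r'(A)=0$ otherwise.

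Let $n$ be a multiple of the common denominator. As in \cite{ChanYeung}, let $(Y_1,\ldots,Y_N)$ be uniform on the set of sequences of length $n$ whose joint type is this distribution. By permutation symmetry, $Y_A$ is uniform on its own type class, whose size is $2^{nr'(A)-O(\log n)}$ and at most $2^{nr'(A)}$. For large $n$, the variable $Y_A$ therefore takes at most $2^{\lfloor nr(A)\rfloor}$ values, and $\col(Y_A)\le2^{-n(r(A)-\epsilon)}$.

Fix a test $g=(A,j)$, and choose the functions $\phi_{gi}$ independently and uniformly at random. Take two independent copies of $Y_A$, and let $B\subset A$ be the set of coordinates on which they agree. A given $B$ occurs with probability at most $\col(Y_B)$. The two copies then have the same image with probability $\prod_{i\in A\setminus B}2^{-\ell_{gi}}$. By \eqref{greedy}, $nr(B)\ge\sum_{i\in B}\ell_{gi}$. Hence
\[
\mathbb{E}\,\col(W_g)\le\sum_{B\subset A}2^{-n(r(B)-\epsilon)}\prod_{i\in A\setminus B}2^{-\ell_{gi}}\le2^{-\ell_g+n\epsilon+N}.
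\]
For each test, we fix functions that do at least as well as this average. \hfill$\square$

\end{document}
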